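# Price Grids under Relative Group Fairness Constraints: Sharp Exponents in the Number of Groups

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chen, Xu, Zhao and Zhou (FAccT 2023) study personalized pricing in which the distance between two groups' price distributions may be at most a fraction $\delta$ of its value under unconstrained pricing. They bound the revenue lost on a grid of $l$ prices and ask for lower bounds. We show that when the unconstrained benchmark is computed on the price set in use, as in their programs, the grid must grow with the number $k$ of groups, and we determine the exponent.

Fix $\delta\in(0,1)$. Under earth mover's distance, some markets with linear demand and boundedly many customers per group lose $\Omega(\min\{1,k^{1/3}/l\})$ per customer. Conversely, for uniformly Lipschitz, strictly unimodal revenue curves, the loss tends to zero uniformly when $k\le l^{3-\gamma}$ for a fixed $\gamma>0$. Hence $k^{1/3+o(1)}$ equally spaced prices are necessary and sufficient in the worst case for any small fixed accuracy. Under total variation distance, for linear demand and uniformly smooth population densities, we prove a lower bound of $\Omega(\min\{1,\sqrt k/l^2\})$, and the number of prices is $k^{1/4+o(1)}$.

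**KEYWORDS:** personalized pricing, group fairness, price discretization, lower bounds, Lipschitz maps

## 1 INTRODUCTION

A seller who personalizes prices may be required to offer similar price distributions to different protected groups. Chen et al. [4] express this requirement in relative terms: every pairwise disparity must shrink to a fraction $\delta$ of what the unconstrained seller would create. They solve the problem by linear programming on $l$ equally spaced prices. They bound the gap to continuous pricing by $O(1/l)$ under total variation distance (TVD) and earth mover's distance (EMD), and by $O(1/l^2)$ under TVD with smooth demand. Their experiments suggest that about eight prices are enough, and they leave lower bounds open.

One might expect the number of groups to be irrelevant. Rounding moves each price by $O(1/l)$, and it changes each EMD budget by $O(1/l)$, however many groups there are. But groups defined by combinations of attributes can be numerous and similar to one another. We show that the small changes in their budgets can then add up to a constant loss. We make three contributions.

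- **Lower bounds.** Under EMD, linear demand can produce a gap of order $\min\{1,k^{1/3}/l\}$. So the worst-case rate $1/l$ cannot be improved to $1/l^2$, and about $l^3$ groups make the gap constant. Under TVD, smooth populations can produce a gap of order $\min\{1,\sqrt k/l^2\}$.
- **Matching exponents.** The gap vanishes uniformly with at most $l^{3-\gamma}$ groups under EMD, for Lipschitz, strictly unimodal revenue curves. It vanishes with at most $l^{4-\gamma}$ groups under TVD, for smooth linear markets.
- **A repair theorem.** Both converses come from a geometric result. Consider a map on $k$ points of $\ell_1$, of diameter at most one, that is nonexpansive up to a small additive error $\eta$. It is close on average to a nonexpansive map if $k\le\eta^{-(2-\gamma)}$, for any fixed finite-dimensional target. For the target $\ell_1^N$, the weaker condition $k\le\eta^{-(3-\gamma)}$ suffices.

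### 1.1 Related Literature

**Fair pricing.** The closest work is [4]. Fairness levels measured against unconstrained pricing appear in Cohen et al. [6]. Kallus and Zhou [14] study parity of mean prices, and Strack and Yang [19] characterize exact parity between two groups. The budgets of [4] form a Lipschitz condition on groups, in the spirit of Dwork et al. [8].

**Discretization.** Fair regression uses output grids with tolerances fixed in advance [1, 5]. In a large-market inventory model without fairness constraints, Jin and Li [12] show that the required number of prices need not grow with the number of groups. We know of no earlier lower bound in terms of $k$ for the model of [4].

**Lipschitz geometry.** Real-valued almost nonexpansive maps can be repaired by McShane's formula [16]; see [20] for this stability question and [18] for almost extension. Our examples discretize linear contractions that have no norm-preserving extension, a classical obstruction [10, 13, 15].

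The repair theorem follows the principle that independent directions of differentiation force large dimension [2, 3, 7]. Its proof borrows the exponential mechanism [17] and the telescoping of growth and entropy across scales [9, 11]. We use these as ideas and prove the finite statements that we need.

Section 2 gives the model, Section 3 states the results, and Section 4 describes the hard markets. The proofs are in the Appendix.

## 2 MODEL

### 2.1 Problem Setup

Prices lie in $I=[1,2]$. The grid $\mathcal P_l$ has $l$ equally spaced points, including both endpoints, and step $h=1/(l-1)$. There are $k$ groups with population shares $w_u$. Each group has a distribution of customers, which may be a finite empirical distribution. A customer with demand $D$ has revenue curve $pD(p)$. We consider three nested classes of markets.

**Definition 1.** A market is *regular* if every revenue curve is 2-Lipschitz and strictly quasi-concave on $I$. We write $\theta$ for a customer's optimal price.

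It is *linear* if every demand is $D(p)=2\theta-p$ with $\theta\in I$. Revenue is then $\theta^2-(p-\theta)^2$.

It is *$B$-smooth* if it is linear and, in every group, $\theta$ has a $C^2$ density whose first two derivatives are bounded by $B$ in absolute value.

Linear markets are the case $a=c=2\theta$ of the linear model in [4]. As in the programs of [4], a policy assigns each customer a lottery over prices. Let $Q_u$ be the resulting price distribution in group $u$.

### 2.2 Distance Metrics and Fairness Measure

The distance $d$ is either $\mathrm{TVD}(Q,Q')=\sup_J|Q(J)-Q'(J)|$ or EMD. The latter is the $L^1$ distance between distribution functions, or equivalently between quantile functions.

Let $\tilde d_{uv}$ be the distance between groups $u$ and $v$ when every customer is charged $\theta$. Let $\tilde d^{\,l}_{uv}$ be the distance when every customer is charged her best price in $\mathcal P_l$, with ties broken downward.

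### 2.3 The optimization problems

Fix $\delta\in(0,1)$. We compare two optimal revenues per customer:

$$r^*=\sup\{\text{revenue}:\ \text{prices in } I,\ \ d(Q_u,Q_v)\le\delta\,\tilde d_{uv}\ \ \forall u,v\},$$

$$r^l=\sup\{\text{revenue}:\ \text{prices in } \mathcal P_l,\ \ d(Q_u,Q_v)\le\delta\,\tilde d^{\,l}_{uv}\ \ \forall u,v\}.$$

These are formulation (10) of [4] on the two price sets, with lotteries allowed. Each takes its budgets from the unconstrained solution on its own price set, as programs (13) and (14) there do.

## 3 THEORETICAL RESULTS

### 3.1 Earth Mover's Distance

**Theorem 1.** *Let $d$ be EMD. There are $c>0$ and $n$, depending only on $\delta$, with the following property. For all sufficiently large $k$ and $l$, with thresholds depending only on $\delta$, some linear market with $k$ groups of $n$ customers each satisfies*

$$r^*-r^l\ \ge\ c\min\{1,\ k^{1/3}/l\}.$$

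The market depends on $k$ and $l$. The theorem therefore limits the constants in the bounds of [4]; it does not deny convergence in a fixed market. Even for a fixed large $k$, no $O(1/l^2)$ bound can hold with a constant that depends only on market size and on derivatives of demand.

**Theorem 2.** *Let $d$ be EMD. For all $\varepsilon,\gamma>0$ there is $l_0$ such that, for $l\ge l_0$, every regular market with $k\le l^{3-\gamma}$ groups satisfies $r^*-r^l\le\varepsilon$.*

### 3.2 Total Variation Distance

A grid can merge two nearby atoms, so for finite samples the TVD benchmark itself does not converge uniformly. We therefore use smooth populations, for which it converges at rate $1/l^2$.

**Theorem 3.** *Let $d$ be TVD.*

*(a) There are an absolute constant $B_0$ and $c=c(\delta)>0$ with the following property. For all sufficiently large $k$ and $l$, with thresholds depending only on $\delta$, some $B_0$-smooth market with $k$ equal groups satisfies*

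$$r^*-r^l\ \ge\ c\min\{1,\ \sqrt k/l^2\}.$$

*(b) For all $B,\varepsilon,\gamma>0$ there is $l_0$ such that, for $l\ge l_0$, every $B$-smooth market with $k\le l^{4-\gamma}$ groups satisfies $r^*-r^l\le\varepsilon$.*

Given a class of markets, let $l_\varepsilon(k)$ be the least integer such that every grid with at least that many prices has gap at most $\varepsilon$ in every market of the class with at most $k$ groups. Theorems 1–3 immediately give the following.

**Corollary.** *Fix $\delta\in(0,1)$ and a sufficiently small $\varepsilon>0$. As $k\to\infty$:*

- *under EMD, $l_\varepsilon(k)=k^{1/3+o(1)}$, both for linear and for regular markets;*
- *under TVD, $l_\varepsilon(k)=k^{1/4+o(1)}$ for $B$-smooth markets, for each fixed $B\ge B_0$.*

### 3.3 The Repair Theorem

An *$\ell_1$-pseudometric* on $[k]$ has the form $b(u,v)=\sum_i|c_i(u)-c_i(v)|$ for finitely many functions $c_i$. By slicing each function at its values, we may take every $c_i$ to be two-valued. Under either distance, $\tilde d^{\,l}$ is an $\ell_1$-pseudometric.

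**Theorem 4.** *Fix a norm on $\mathbb R^N$. Let $q=3$ if it is the $\ell_1$ norm, and $q=2$ otherwise. For all $\varepsilon,\gamma>0$ there is $\eta_0>0$ such that the following holds whenever $0<\eta\le\eta_0$ and $k\le\eta^{-(q-\gamma)}$.*

*Let $b$ be an $\ell_1$-pseudometric on $[k]$ of diameter at most 1, and let $w$ be a probability vector. If $f_1,\dots,f_k\in\mathbb R^N$ satisfy $\|f_u-f_v\|\le b(u,v)+\eta$ for all $u,v$, then there are $g_1,\dots,g_k\in\mathbb R^N$ with*

$$\|g_u-g_v\|\le b(u,v)\quad\forall u,v,\qquad \sum_uw_u\|g_u-f_u\|\le\varepsilon .$$

The constant $\eta_0$ does not depend on the number of coordinates of $b$. The exponent is larger for $\ell_1$ because every two-dimensional norm embeds in $L^1$, so an obstruction needs three dimensions.

## 4 THE HARD MARKETS

### 4.1 The Lattice

For $q\in\{2,3\}$ and $m\ge1$, put $\sigma(x)=\sum_ix_i$ and

$$\Lambda=\{x\in\mathbb Z^{q+1}:\ \sigma(x)\in\{0,1\},\ \|x\|_\infty\le m\}.$$

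An *edge* is a pair $(x,x+e_i)$ in $\Lambda$. This is a piece of the honeycomb lattice for $q=2$ and of the diamond lattice for $q=3$. It has at most $2(3m)^q$ sites.

We choose $m$ so that $|\Lambda|\le k$, and distribute $k$ equal groups over the sites as evenly as possible. Groups at one site are identical.

In both markets, the seller wants prices to follow a linear map $F$. This map stretches edges, but it does not stretch pairs in the same layer $\sigma=0$ or $\sigma=1$. A tiny disparity between the two layers enlarges the budget on edges. The grid erases that disparity, and the resulting shortfalls accumulate across the lattice.

### 4.2 The Market for EMD

Take $q=3$ and define

$$s_1=(1,1,1),\quad s_2=(1,-1,-1),\quad s_3=(-1,1,-1),\quad s_4=(-1,-1,1),\qquad F(x)=\tfrac12\sum_ix_is_i .$$

Let $\alpha$ be a large even integer depending on $\delta$, and put $\alpha'=\lceil\alpha(1-\delta)/\delta\rceil$. Set

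$$m=\Big\lfloor\min\Big\{(k/54)^{1/3},\ \frac1{50\alpha h}\Big\}\Big\rfloor,\qquad \tau=h\Big\lfloor\frac1{50\alpha mh}\Big\rfloor .$$

Then $1/(100\alpha)\le\tau m\le1/(50\alpha)$. For $j=1,\dots,8$, let the *anchor* $a_j$ be a grid point nearest to $1+j/9$. A group at site $x$ has $n=4\alpha'+4$ customers:

- for each $j=1,2,3$, one customer with $\theta_j(x)=a_j+\alpha\tau F_j(x)$;
- for each $i=1,\dots,4$, exactly $\alpha'$ customers with $\theta=a_{3+i}+\tau x_i$;
- one customer with $\theta=a_8+h\sigma(x)/3$.

### 4.3 The Market for TVD

Take $q=2$, $m=\lfloor\sqrt{k/18}\rfloor$ and $F(x)=x-\frac{\sigma(x)}3(1,1,1)$. Split $I$ into consecutive thirds $J_1,J_2,J_3$.

Fix smooth probability densities $\beta_0,\dots,\beta_3$ with disjoint supports, all at distance at least $1/20$ from $4/3$ and $5/3$. For $j\ge1$ the density $\beta_j$ is supported in $J_j$. The density $\beta_0$ is supported in $J_1$ and is at least 4 on an interval $H$ of length $1/10$.

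Next choose four smooth functions, each with integral zero and $L^1$ norm one.

- The functions $\xi_1,\xi_2,\xi_3$ are supported on disjoint intervals of length $\omega$ in the left half of $H$. Their $C^2$ norms are $O(\omega^{-3})$.
- The function $\zeta$ is supported in the right half of $H$ and has integral zero on every *cell*, meaning the set of $\theta$ rounded to one grid point. Placing a scaled copy of a fixed oscillation in each cell of that half gives $C^2$ norm $O(h^{-2})$.

With $\kappa=(1-\delta)/\delta$ and $\tau=\lambda/m$, the density of $\theta$ at site $x$ is

$$\rho_x=\tfrac14\beta_0+\sum_{j=1}^3\big(\tfrac14+\tau F_j(x)\big)\beta_j+\kappa\tau\sum_{j=1}^3x_j\xi_j+c_1h^2\sigma(x)\zeta .$$

Here $c_1$ is a small absolute constant, $\omega$ is small depending on $\delta$, and $\lambda$ is small depending on $\delta$ and $\omega$. We require $\lambda\le1/16$, and that each of the last two terms has $C^2$ norm at most $1/2$. The market is then $B_0$-smooth for an absolute constant $B_0$.

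## 5 CONCLUSION

Under relative fairness budgets, the worst-case size of an adequate price grid is $k^{1/3+o(1)}$ for EMD in regular markets. It is $k^{1/4+o(1)}$ for TVD in smooth linear markets. The cause is the recomputation of the benchmark on the grid. If the budgets $\delta\tilde d_{uv}$ are kept fixed, the rounding in Appendix C loses at most $2h$ for every $k$.

Two quantitative questions remain. Our converses give uniform convergence without an explicit rate, and we have not removed the $o(1)$ from the exponents.

## A PROOFS OF THE LOWER BOUNDS

In a linear market, call $\mathbb E(p-\theta)^2$ the *loss* of a policy. It is the shortfall from unconstrained revenue.

Groups at one site have budget zero between them, so a feasible policy gives them a common price distribution $Q_x$. Each site has population share at least $1/(2|\Lambda|)$. We write $\Delta\sigma=|\sigma(x)-\sigma(y)|$.

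**Lemma 1.** *Suppose $\varphi_1,\dots,\varphi_{q+1}:\Lambda\to\mathbb R$ sum to zero, and $\varphi_i(x)-\varphi_i(x+e_i)\ge\Delta>0$ on every edge $(x,x+e_i)$. Then $\sum_i|\varphi_i|$ has average at least $c_0\Delta m$ over $\Lambda$, for an absolute constant $c_0>0$.*

*Proof.* Let $\chi(x)=(m-\|x\|_\infty)_+$. If $\sigma(x)=0$ and $\chi(x)>0$, then all $q+1$ edges at $x$ are present. Multiply their inequalities by $\chi(x)$ and sum. Using $\sum_i\varphi_i=0$ in both layers gives

$$\Delta\sum_{\sigma(x)=0}\chi(x)\le-\sum_{y\in\Lambda,\ \sigma(y)=1}\sum_i\big(\chi(y-e_i)-\chi(y)\big)\varphi_i(y)\le\sum_{y\in\Lambda}\sum_i|\varphi_i(y)| .$$

The sum on the left is $\Omega(m^{q+1})$, while $|\Lambda|=O(m^q)$. ∎

**Lemma 2.** *Suppose there are numbers $b_{xy}$ and $\eta,a,c>0$, and a policy $\pi^\circ$, such that:*

1. *$\tilde d^{\,l}_{xy}\le b_{xy}$ and $\tilde d_{xy}\ge b_{xy}+\eta\Delta\sigma$;*
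2. *the disparities of $\pi^\circ$ are at most $\delta b_{xy}+a\Delta\sigma$;*
3. *every policy with disparities at most $\delta b_{xy}$ earns at least $c$ less than $\pi^\circ$.*

*Then $r^*-r^l\ge c\min\{1,\delta\eta/a\}$.*

*Proof.* Take any policy feasible for $r^l$, and replace it by $\pi^\circ$ with probability $t=\min\{1,\delta\eta/a\}$. Since $d$ is jointly convex, the mixture has disparities at most $\delta b_{xy}+ta\Delta\sigma\le\delta\tilde d_{xy}$. It earns at least $tc$ more. ∎

### A.1 Proof of Theorem 1

We have $\|F(e_i-e_j)\|_1=2$ for $i\ne j$, and $\|F(e_i)\|_1=3/2$. Decomposing $x-y$ into such vectors, with at most one of the second kind, gives

$$\|F(x-y)\|_1\le\|x-y\|_1+\tfrac12\Delta\sigma. \tag{1}$$

Every $\theta$ lies within $1/25$ of its anchor. So customers with different anchors appear in the same order in all groups. All values of $\theta$ but the last are grid points, and the last rounds to $a_8$. Thus condition 1 of Lemma 2 holds with

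$$n\,b_{xy}=\alpha\tau\|F(x-y)\|_1+\alpha'\tau\|x-y\|_1,\qquad \eta=h/(3n).$$

Let $\pi^\circ$ charge the first three customers their optimal prices and everyone else her anchor. Its disparities are $\alpha\tau\|F(x-y)\|_1/n$. Apply (1) to a fraction $1-\delta$ of this quantity and use $\delta\alpha'\ge(1-\delta)\alpha$. This gives condition 2 with $a=\alpha\tau/(2n)$. The loss of $\pi^\circ$ is at most $(4\alpha'+1)\tau^2m^2/n$.

Now take any policy with disparities at most $\delta b_{xy}$. Define $z(x)\in\mathbb R^3$ from its quantile functions by

$$z_j(x)=n\int_{(j-1)/n}^{j/n}Q_x^{-1}(t)\,dt,\qquad j=1,2,3 .$$

Then $\|z(x)-z(y)\|_1\le\delta nb_{xy}$. Monotone couplings minimize quadratic cost. By Jensen's inequality, the loss at $x$ is therefore at least $\|z(x)-\theta(x)\|_2^2/n$, where $\theta(x)=(\theta_1(x),\theta_2(x),\theta_3(x))$.

Put $\varphi_i=\langle s_i,z-\theta\rangle$. These functions sum to zero. Along an edge in direction $i$, the quantity $\langle s_i,\theta\rangle$ increases by $3\alpha\tau/2$. The quantity $\langle s_i,z\rangle$ increases by at most

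$$\delta\tau(3\alpha/2+\alpha')\le\tau(\alpha+\delta\alpha/2+1).$$

For $\alpha\ge4/(1-\delta)$, Lemma 1 applies with $\Delta=(1-\delta)\alpha\tau/4$. By Cauchy–Schwarz, the total loss is at least $c_2(1-\delta)^2\alpha^2\tau^2m^2/n$, with $c_2>0$ absolute.

Since $\alpha'=O(\alpha/\delta)$, we can fix $\alpha$ so that this is at least twice our bound on the loss of $\pi^\circ$. Condition 3 then holds with $c=\tau^2m^2/2\ge1/(20000\alpha^2)$. Finally,

$$\delta\eta/a=\frac{2\delta h}{3\alpha\tau}\ge\delta hm=\Omega(\min\{1,k^{1/3}/l\}),$$

and Lemma 2 completes the proof. ∎

### A.2 Proof of Theorem 3(a)

Here $\|F(x-y)\|_1\le\|x-y\|_1+\Delta\sigma$. Rounding erases $\zeta$ and does not increase TVD. So condition 1 holds with

$$b_{xy}=\tfrac\tau2\big(\|F(x-y)\|_1+\kappa\|x-y\|_1\big),\qquad\eta=c_1h^2/2 .$$

Let $\pi^\circ$ remove the last two terms of $\rho_x$, moving excess mass within each short interval and within each cell. Its loss is at most $2\kappa\lambda\omega^2+c_1h^4$. Its disparities are

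$$\tfrac\tau2\|F(x-y)\|_1\le\delta b_{xy}+\tfrac\tau2\Delta\sigma,$$

so condition 2 holds with $a=\tau/2$.

For a policy with disparities at most $\delta b_{xy}$, put $\varphi_i(x)=Q_x(J_i)-\int_{J_i}\rho_x$. These functions sum to zero. At least a fraction $\frac12\sum_i|\varphi_i(x)|$ of the group is priced outside the third that contains its $\theta$. Each such customer contributes a loss of at least $1/400$.

Along an edge in direction $i$, the mass $\int_{J_i}\rho_x$ increases by $2\tau/3$. The mass $Q_x(J_i)$ increases by at most

$$\delta\tau\big(\tfrac23+\tfrac\kappa2\big)=\tfrac23\tau-\tfrac16(1-\delta)\tau .$$

By Lemma 1, the loss is at least $c_3(1-\delta)\lambda$, with $c_3>0$ absolute. Choose $\omega$ with $2\kappa\omega^2\le c_3(1-\delta)/4$, then choose $\lambda$, and then take $l$ large. Condition 3 holds with $c=c_3(1-\delta)\lambda/2$. Since $\delta\eta/a=\delta c_1h^2m/\lambda=\Omega(\sqrt k/l^2)$, Lemma 2 completes the proof. ∎

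## B PROOF OF THEOREM 4

Suppose there is a sequence of counterexamples with $\eta\to0$. All limits are taken along this sequence. Constants $C$ depend only on the norm, $\varepsilon$ and $\gamma$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the dual of the given norm. Other notation is local to this appendix.

The plan is to turn a counterexample into a flow, and to observe a random edge of that flow at finer and finer scales. The flow must have $q$ independent directions at almost every scale. Each halving of the scale then reveals about $q$ bits, which is more than $k$ points can supply.

### Step 1. A dual flow

Replace each coordinate $f^j$ by $u\mapsto\min_v(f^j_v+Cb(u,v))$. This moves $f$ by $O(\eta)$, and now

$$\|f_u-f_v\|\le\min\{Cb(u,v),\ b(u,v)+C\eta\}.$$

The least repair cost is still at least $\varepsilon/2$. Merge points at distance zero, so that $b$ is a metric.

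A constant map is strictly feasible for the repair problem. Convex duality therefore gives vectors $y_{uv}=-y_{vu}$ with

$$\Big\|\sum_vy_{uv}\Big\|_*\le w_u,\qquad\sum_{u<v}\langle y_{uv},f_u-f_v\rangle\ge M+\frac\varepsilon2,\qquad M:=\sum_{u<v}\|y_{uv}\|_*\,b(u,v).$$

The middle sum is at most $CM$. It also equals $\sum_u\langle\sum_vy_{uv},f_u-f_1\rangle\le2$. Hence $1/C\le M\le2$.

Draw an ordered pair $(U,V)$ with probability $\|y_{UV}\|_*\,b(U,V)/(2M)$. Put $\beta=b(U,V)$. For $\psi:[k]\to\mathbb R$, define

$$\partial\psi=\frac{y_{UV}}{\|y_{UV}\|_*}\cdot\frac{\psi(U)-\psi(V)}\beta\in\mathbb R^N,\qquad T=\frac{\langle y_{UV},f_U-f_V\rangle}{\|y_{UV}\|_*\,\beta}.$$

With $\varepsilon_1=\varepsilon/8$, we have

$$\mathbb ET\ge1+2\varepsilon_1,\qquad|T|\le C,\qquad T\le1+C\eta/\beta. \tag{2}$$

### Step 2. Noisy observations

Let $S=\lfloor\log_2(1/\eta)\rfloor$, $L=\lceil\log\log S\rceil$ and $r_t=2^{-t}$. Given $(U,V)$, draw $O_1,\dots,O_S\in[k]$ independently, with

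$$\mathbb P(O_t=o\mid U=u)=e^{-b(o,u)/r_t}/Z_t(u),$$

where $Z_t(u)\in[1,k]$ is the normalizing sum. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $O_1,\dots,O_t$. Let $\nu_t$ be the conditional law of $U$.

The conditional law of $(U,V)$ is its prior multiplied by $\chi_t(U)$, where $\chi_t(u)$ is the likelihood of the observations given $U=u$ divided by their marginal probability. The function $\log\chi_t$ is $(4/r_t)$-Lipschitz. The variable $W_t=\sum_uw_u\chi_t(u)$ has mean one.

Let $s$ be an independent uniform integer in $[\sqrt S,S-\sqrt S]$. Then $r_s$ and $\eta/r_s$ are at most $2^{-\sqrt S}$, whereas $2^{O(L)}$ is polylogarithmic in $S$. Unsubscripted expectations include the average over $s$, and $o_P(1)$ denotes a variable tending to zero in probability.

For $t=s+jL$ with $j\in\{1,2,3\}$, we claim

$$\mathbb E\frac{b(U,O_t)}{r_t}=O(1),\qquad I(U;O_t\mid s,O_1,\dots,O_s)=O(L),\qquad\mathbb P(r_t<\beta\le r_s)=O(L/S). \tag{3}$$

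Here $I$ denotes mutual information.

- For the first bound, Jensen's inequality gives $\mathbb E[b(u,O_t)\mid U=u]/(2r_t)\le\log(Z_{t-1}(u)/Z_t(u))$. These terms sum over $t$ to at most $\log k=O(S)$.
- The second follows from the chain rule for information, since the entropy of $U$ is $O(S)$.
- The third holds because each value of $\beta$ is counted for only $O(L)$ values of $s$.

Define the averaged derivative

$$\mathcal D_t\psi=\mathbb E_t\big[\partial\psi\,\mathbf 1\{\beta\le r_t\}\big].$$

The function $\psi$ may depend on the observations up to time $t$. If it is determined at time $s$, then

$$|\mathcal D_s\psi-\mathbb E_s\mathcal D_t\psi|\le C\,\mathrm{Lip}(\psi)\,\mathbb P_s(r_t<\beta\le r_s). \tag{4}$$

We also need summation by parts. For $\phi$ determined at time $s$, antisymmetry of $y$ gives

$$2M\mathcal D_s\phi=2\sum_u\chi_s(u)\phi(u)\sum_vy_{uv}-2\sum_{b(u,v)>r_s}\chi_s(u)\phi(u)y_{uv}+\sum_{b(u,v)\le r_s}\big(\chi_s(v)-\chi_s(u)\big)\phi(u)y_{uv}.$$

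In the second sum, $1\le b(u,v)/r_s$. In the third, $|\chi_s(v)-\chi_s(u)|\le C\chi_s(u)b(u,v)/r_s$. Therefore

$$|\mathcal D_s\phi|\le Cr_s^{-1}\,\mathbb E_s|\phi(U)|+C\|\phi\|_\infty W_s. \tag{5}$$

### Step 3. The set of derivatives

Write $b(u,v)=\sum_i|c_i(u)-c_i(v)|$ with two-valued $c_i$. Let $\mathcal L=\{\sum_i\lambda_ic_i:|\lambda_i|\le1\}$. Its members are 1-Lipschitz.

The set $K_t=\{\mathcal D_t\psi:\psi\in\mathcal L\}$ is uniformly bounded. Its support function is $H_t(z)=\sum_i|\langle\mathcal D_tc_i,z\rangle|$. With $Y_i=\mathcal D_sc_i$, we have

$$\sum_i\|Y_i\|_*\le p:=\mathbb P_s(\beta\le r_s). \tag{6}$$

Fix a convex function on $\mathbb R^N$, and let $\Phi_t$ be its maximum on $K_t$. The bound (4) holds for any pair of times. Together with Jensen's inequality, it shows that $\Phi_t+C\,\mathbb P_t(\beta>r_t)$ is a bounded submartingale, with $C$ depending on the function. Its expected increments telescope, so for $t=s+jL$,

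$$\mathbb E\,(\mathbb E_s\Phi_t-\Phi_s)_+=O(L/S). \tag{7}$$

### Step 4. A chain rule

Define a linear map $A$ on $\mathbb R^N$ by $A\xi=\mathcal D_s\langle\xi,f\rangle$. We claim that, uniformly over $\|\xi\|_*\le1$ and $z\in\mathbb R^N$,

$$\langle A\xi,z\rangle\le H_s(z)+o_P(1)|z|. \tag{8}$$

The map $A$ and the Lipschitz constant of $H_s$ are bounded. By finite nets, it suffices to treat fixed $\xi$ and $z$.

Put $\psi=\langle\xi,f\rangle$, so that $|\psi(u)-\psi(v)|\le b(u,v)+C\eta$. Let $t=s+L$. Let $\mu$ be the average of the uniform law on $[k]$ and the law of $O_t$ under $\mathbb P_s$. Define the 1-Lipschitz function

$$\tilde\psi(u)=-r_t\log\sum_o\mu(o)\exp\Big(-\frac{\psi(o)+b(o,u)}{r_t}\Big).$$

Then $-C\eta\le\tilde\psi-\psi\le r_t\log(2k)$, where the upper bound comes from the term $o=u$. Jensen's inequality, applied with the law $\mu_u$ of $O_t$ given $U=u$, also gives

$$\tilde\psi(u)-\psi(u)\le C\eta+2\sum_o\mu_u(o)b(o,u)+r_t\,\mathrm{KL}(\mu_u\|\mu).$$

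By (3), $\mathbb E\big[|\tilde\psi(U)-\psi(U)|/r_s\big]=O(L2^{-L})$. Also $\|\tilde\psi-\psi\|_\infty=o(1)$. So (5) gives $\mathcal D_s\psi=\mathcal D_s\tilde\psi+o_P(1)$.

For $x\in[k]$, let $\pi_x(o)$ be the normalized summands in the definition of $\tilde\psi(x)$. Put $\psi_x(u)=\sum_o\pi_x(o)b(o,u)$. Because each $c_i$ is two-valued, $b(o,\cdot)$ is a signed sum of the $c_i$ plus a constant. Hence $\psi_x$ belongs to $\mathcal L$ up to a constant.

The gradient of the soft minimum above, as a function of the vector $(b(o,u))_o$, is its vector of normalized summands. This gradient is $(2/r_t)$-Lipschitz from $\ell_\infty$ to $\ell_1$. The mean value theorem gives

$$|\partial\tilde\psi-\partial\psi_x|\le C\big(b(U,x)+\beta\big)/r_t .$$

Take $t'=s+2L$ and $x=O_{t'}$. On the event $\beta\le r_{t'}$, this error has expectation $O(2^{-L})$ by (3). Using (4) and (7),

$$\langle\mathcal D_s\tilde\psi,z\rangle=\mathbb E_s\langle\mathcal D_{t'}\psi_x,z\rangle+o_P(1)\le\mathbb E_sH_{t'}(z)+o_P(1)\le H_s(z)+o_P(1).$$

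This proves (8).

### Step 5. An obstruction needs $q$ directions

Let $\mathcal G_t$ be the event $\mathbb E_tT\ge1+\varepsilon_1$. We have $\operatorname{tr}A=\mathbb E_s[T\mathbf 1\{\beta\le r_s\}]$. So by (2), on $\mathcal G_s$,

$$\operatorname{tr}A\ge p+\varepsilon_1-o(1). \tag{9}$$

We claim there is a constant $\kappa>0$ such that on $\mathcal G_s$, outside an event of probability $o(1)$:

> (∗) For every subspace $E$ of dimension less than $q$, some unit vector $z\perp E$ has $H_s(z)>\kappa$.

Suppose $E$ violates (∗), and let $\Pi$ be the orthogonal projection onto $E$. Summing over an orthonormal basis of $E^\perp$ gives $\sum_i|Y_i-\Pi Y_i|\le N\kappa$. By (6) and (8),

$$\sum_i\|\Pi Y_i\|_*\le p+C\kappa,\qquad|\operatorname{tr}A-\operatorname{tr}\Pi A|\le C\kappa+o_P(1).$$

Moreover, for $\|\xi\|_*\le1$,

$$\langle\Pi A\xi,z\rangle\le\sum_i|\langle\Pi Y_i,z\rangle|+o_P(1)|z|. \tag{10}$$

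The error terms do not depend on $E$. We show that $\operatorname{tr}\Pi A\le\sum_i\|\Pi Y_i\|_*+o_P(1)$.

*Case $\dim E\le1$.* The trace of a map of rank at most one is bounded by its operator norm on $(\mathbb R^N,\|\cdot\|_*)$. Inequality (10) bounds that norm as required.

*Case $\dim E=2$.* Here $q=3$ and $\|\cdot\|_*=\|\cdot\|_\infty$. Every centrally symmetric polygon is a Minkowski sum of segments. So there are $z_a\in E$ with $\|v\|_\infty=\sum_a|\langle v,z_a\rangle|$ for all $v\in E$. Evaluating on an orthonormal basis of $E$ gives $\sum_a|z_a|\le2$. By (10),

$$\operatorname{tr}\Pi A\le\sum_j\|\Pi Ae_j\|_\infty=\sum_a\max_{\|\xi\|_\infty\le1}\langle\Pi A\xi,z_a\rangle\le\sum_i\|\Pi Y_i\|_\infty+o_P(1).$$

In both cases $\operatorname{tr}A\le p+C\kappa+o_P(1)$. Choosing $C\kappa\le\varepsilon_1/2$ contradicts (9), except with probability $o(1)$.

### Step 6. Coordinates with nearly constant derivatives

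Fix a finite net $\mathcal N$ of the unit sphere and a constant $R$. For $z\in\mathcal N$, let $\psi_z\in\mathcal L$ maximize $|\mathcal D_s\psi+Rz|^2$. Expanding the square gives $\langle\mathcal D_s\psi_z,z\rangle\ge H_s(z)-C/R$. Choose $\mathcal N$ and $R$ so that, for every unit vector $z$,

$$\max_{z'\in\mathcal N}\langle\mathcal D_s\psi_{z'},z\rangle\ge H_s(z)-\kappa/2 .$$

Let $t=s+3L$, and let $\Phi_t$ be the maximum of $|\cdot+Rz|^2$ on $K_t$. Expanding the square again and using (4),

$$\mathbb E_s|\mathcal D_t\psi_z-\mathcal D_s\psi_z|^2\le\mathbb E_s\Phi_t-\Phi_s+C\,\mathbb P_s(r_t<\beta\le r_s).$$

By (3) and (7),

$$\mathbb E\sum_{z\in\mathcal N}|\mathcal D_t\psi_z-\mathcal D_s\psi_z|=O(\sqrt{L/S}). \tag{11}$$

When (∗) holds, select $\psi_1,\dots,\psi_q$ greedily from these functions, so that each $\mathcal D_s\psi_a$ is at distance at least $\kappa/2$ from the span of its predecessors. There are then vectors $z_1,\dots,z_q$ with

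$$|z_c|\le C,\qquad\langle\mathcal D_s\psi_a,z_c\rangle=\mathbf 1\{a=c\}.$$

All these choices are determined at time $s$.

### Step 7. The conditional law is spread out

Work on the event where (∗) holds. Put $\Psi=(\psi_1,\dots,\psi_q)$ and $X=\Psi(U)/r_s$. Let $\Xi$ be independent noise with a fixed smooth density on the unit ball of $\mathbb R^q$. Let $\varrho$ be the density of $X+2^{-L}\Xi$ under $\mathbb P_s$.

For measurable $\Theta_0:\mathbb R^q\to[-1,1]$, put $\Theta(v)=\mathbb E\,\Theta_0(v+2^{-L}\Xi)$. Its first partial derivatives $\Theta_a$ are $O(2^L)$, and its second derivatives are $O(4^L)$. For $\phi=r_s\Theta(\Psi/r_s)$, inequality (5) gives

$$|\mathcal D_s\phi|\le C+Cr_sW_s=C+o_P(1).$$

Keep $t=s+3L$, and put $X'=\Psi(O_t)/r_s$. On the event $\beta\le r_t$, the mean value theorem gives

$$\partial\phi=\sum_a\Theta_a(X')\,\partial\psi_a+O\Big(4^L\,\frac{b(U,O_t)+r_t}{r_s}\Big).$$

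By (3), the error has expectation $O(2^{-L})$. The same bound applies to $|\Theta_c(X')-\Theta_c(X)|$. Using (4) and (11),

$$\langle\mathcal D_s\phi,z_c\rangle=\mathbb E_s\sum_a\Theta_a(X')\langle\mathcal D_t\psi_a,z_c\rangle+o_P(1)=\mathbb E_s\Theta_c(X)+o_P(1).$$

The errors are uniform in $\Theta_0$. Now $\mathbb E_s\Theta_c(X)=-\int\Theta_0\,(\partial\varrho/\partial v_c)\,dv$. Hence $\|\nabla\varrho\|_1\le C$, outside an event of probability $o(1)$.

The Sobolev inequality $\|\varrho\|_{q/(q-1)}\le C\|\nabla\varrho\|_1$ and Hölder's inequality bound the mass of any set by $C$ times its volume to the power $1/q$. Each $\psi_a$ is 1-Lipschitz. So on $\mathcal G_s$, outside an event of probability $o(1)$, for all $n\ge1$ and $\lambda\ge1$,

$$\nu_s\big(\text{any union of } n \text{ balls of radius } \lambda r_{s+L}\big)\le Cn^{1/q}\lambda2^{-L}. \tag{12}$$

### Step 8. The observations reveal too much

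Now let $t=s+L$, $\Gamma=2^{(q-\gamma/2)L}$ and $\rho=Lr_t$. Call $u$ *heavy* if its ball of radius $2\rho$ has $\nu_s$-mass at least $1/(L\Gamma)$.

A maximal set of heavy points at mutual distances greater than $4\rho$ has at most $L\Gamma$ elements. Its balls of radius $4\rho$ cover all heavy points. When (12) holds, the heavy points therefore have $\nu_s$-mass at most

$$CL^{1+1/q}\,2^{-\gamma L/(2q)}=o(1).$$

By (3), $\mathbb P(b(U,O_t)>\rho)=O(1/L)$. The non-heavy points within $\rho$ of $O_t$ lie in the ball of radius $2\rho$ around any one of them. Their total $\nu_s$-mass is thus below $1/(L\Gamma)$. Those among them with $\nu_t(u)\le\Gamma\nu_s(u)$ have $\nu_t$-mass at most $1/L$. Combining these three bounds,

$$\mathbb P\big(\mathcal G_s,\ \nu_{s+L}(U)\le\Gamma\nu_s(U)\big)=o(1). \tag{13}$$

Let $\mathcal G=\bigcap_{j=0}^S\mathcal G_j$. Stop the bounded martingale $\mathbb E_jT$ when it first falls below $1+\varepsilon_1$. By (2), optional stopping gives $\mathbb P(\mathcal G)\ge\varepsilon_1/C$.

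Put $\iota_j=-\log_2\nu_j(U)\ge0$ and $J=\iota_s-\iota_{s+L}$. Since $\mathbb E2^{-J}\le1$, the negative part of $J$ has bounded mean. So (13) gives

$$\mathbb E[J\mathbf 1_{\mathcal G}]\ge(q-\gamma/2)\,L\,\big(\mathbb P(\mathcal G)-o(1)\big)-C .$$

On the other hand, $\mathbb P(\iota_j>\log_2k+x)\le2^{-x}$ for every $j$ and $x\ge0$. Thus $\mathbb E[\iota_j\mathbf 1_{\mathcal G}]\le\mathbb P(\mathcal G)\log_2k+C$. The event $\mathcal G$ does not depend on $s$, so the average over $s$ telescopes:

$$\mathbb E[J\mathbf 1_{\mathcal G}]\le\frac{L\big(\mathbb P(\mathcal G)\log_2k+C\big)}{S-2\sqrt S-1}\le\big(q-\gamma+o(1)\big)\,L\,\mathbb P(\mathcal G).$$

Dividing the two estimates by $L\,\mathbb P(\mathcal G)$ and passing to the limit gives $q-\gamma/2\le q-\gamma$. This contradiction proves the theorem. ∎

## C PROOFS OF THEOREMS 2 AND 3(b)

**The benchmark error.** We first show that $\tilde d_{uv}\le\tilde d^{\,l}_{uv}+\eta$, with $\eta=2h$ for EMD and $\eta=3Bh^2$ for TVD.

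For EMD, strict quasi-concavity places the best grid price within $h$ of $\theta$, which gives the claim.

For TVD, let $\rho$ be the difference of two group densities. Then

$$\tilde d_{uv}-\tilde d^{\,l}_{uv}=\tfrac12\sum_{\text{cells }J}\Big(\int_J|\rho|-\Big|\int_J\rho\Big|\Big).$$

Only cells containing a zero of $\rho$ contribute, and each such summand is at most $h^2\sup_J|\rho'|$. List these cells in order. By Rolle's theorem, $\rho'$ vanishes in the convex hull of any two consecutive ones. So on the first of the two, $|\rho'|$ is at most $2B$ times the length of that hull. The hulls cover $I$ at most twice, and $|\rho'|\le2B$ on the last cell. The sum is therefore at most $6Bh^2$.

**Rounding.** Let $P\subset I$ be a finite set containing both endpoints. Let $T_P$ round a price randomly to its two neighbors in $P$, preserving the mean. It fixes distributions on $P$. As a Markov kernel, it does not increase TVD. It does not increase EMD either, by Kantorovich duality, because linear interpolation preserves 1-Lipschitz functions.

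Fix $\varepsilon>0$ and $N=\lceil2/\varepsilon\rceil$. For large $l$, choose $P=\{1=p_0<\dots<p_N=2\}\subset\mathcal P_l$ with gaps at most $\varepsilon$. Take any policy feasible for $r^*$, and put $Q'_u=T_PQ_u$ and $b=\delta\tilde d^{\,l}$. Then

$$d(Q'_u,Q'_v)\le b(u,v)+\eta .$$

**Repair under EMD.** Let $f_u\in\ell_1^N$ have coordinates $(p_j-p_{j-1})\,Q'_u([1,p_{j-1}])$. Distances between these vectors equal the distances between the $Q'_u$. For large $l$ we have $k\le l^{3-\gamma}\le\eta^{-(3-\gamma/2)}$, so Theorem 4 supplies vectors $g_u$.

Divide the coordinates of $g_u$ by the gaps to obtain a step function on $[1,2)$. Clip it to $[0,1]$ and take its increasing rearrangement. Both operations are nonexpansive in $L^1$ and fix distribution functions. The result is the distribution function of a law on $I$. Apply $T_{\mathcal P_l}$ to this law, and call the outcome $Q''_u$.

**Repair under TVD.** Let $f_u$ be the probability vector of $Q'_u$. These vectors lie in an $N$-dimensional affine hyperplane, which we equip with the norm $\frac12\|\cdot\|_1$. For large $l$ we have $k\le l^{4-\gamma}\le\eta^{-(2-\gamma/4)}$, so Theorem 4 supplies vectors $g_u$ in that hyperplane.

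Put $Q''_u=(g_u)_+/\|(g_u)_+\|_1$. This operation fixes probability vectors. It is also nonexpansive: for $g,g'$ with coordinate sum one, the $\ell_1$ distance between their images is at most

$$\|g_+-g'_+\|_1+\big|\|g_+\|_1-\|g'_+\|_1\big|\le\|g_+-g'_+\|_1+\|g_--g'_-\|_1=\|g-g'\|_1 .$$

**Revenue.** In both cases the $Q''_u$ are supported on $\mathcal P_l$ and satisfy $d(Q''_u,Q''_v)\le\delta\tilde d^{\,l}_{uv}$. Since EMD is at most TVD on $I$, both cases also give

$$\sum_uw_u\,\mathrm{EMD}(Q_u,Q''_u)\le2\varepsilon .$$

Within each group, follow the original policy by an optimal coupling from $Q_u$ to $Q''_u$. The new policy is feasible for $r^l$. Revenue curves are 2-Lipschitz, so it loses at most $4\varepsilon$. Rescaling $\varepsilon$ proves both theorems. ∎
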